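# Mergeable matrices of measures of concordance: hierarchies and four geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian, nested Archimedean and Hüsler–Reiss copulas share a property that is useful for building large models. Two concordance matrices from the family that agree on their common risks can always be merged into a larger one from the family. We study all closed classes of correlation matrices that have this property, are stable under permutations and principal submatrices, and contain the non-negative two-level hierarchical matrices. We classify the non-negative members of every such class. They form a hierarchy in which each layer is, after an entrywise transformation, the distance matrix of points in a tree, a Euclidean space, a hyperbolic space or a sphere. If, in addition, exceeding a threshold is not a transitive relation for any threshold in $[0,1)$, then the whole class is the image of the set of all correlation matrices under one power series. In particular, no such copula family attains all $3\times3$ Spearman's rho matrices. A family of this kind that attains all $3\times3$ Kendall's tau matrices has, in every dimension, exactly the Kendall's tau matrices of Gaussian copulas.

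**Keywords.** Matrices of pairwise measures of concordance, compatibility, attainability, copula families, matrix completion, hierarchical matrices, homogeneous metric spaces.

## 1. Introduction

Dependence among many risks is often specified through a matrix of pairwise measures of concordance; see Embrechts et al. (2002). Hofert and Koike (2019) asked which matrices are *compatible* with some random vector, and how to *attain* them by a model. The compatible sets are complicated. For Blomqvist's beta and Kendall's tau they are cut polytopes; see also McNeil et al. (2022). For Spearman's rho they contain all correlation matrices precisely in dimensions $d\le9$; see Devroye and Letac (2015), Wang et al. (2019) and Wang and Zhang (2026).

In practice one therefore works within a copula family. Such a family should be closed under taking margins and cover a wide range of dependence; see Joe (1997, Section 4.1). Hofert and Koike (2019) use Gaussian copulas for unstructured matrices and nested Archimedean copulas for hierarchical ones. In both families, matrices specified for two overlapping portfolios can be *merged* as soon as they agree on the overlap. For Gaussian copulas this is the completion theorem of Grone et al. (1984). Hüsler–Reiss models have the same property; see Hentschel et al. (2022).

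This paper addresses the following questions for closed classes of positive semi-definite concordance matrices that include the two-level hierarchical ones.

1) Which non-negative matrices can a family with the merging property attain? (See Theorem 1.)
2) When must such a family be parametrized by correlation matrices? (See Theorem 2.)
3) Gaussian copulas miss some compatible matrices; see Ghosh and Henderson (2002). Can another family with the merging property remove this defect? (See Corollary 1.)

The closest earlier classifications concern homogeneous metric spaces. Connected, locally compact, three-point homogeneous spaces are Euclidean, spherical or hyperbolic up to a transformation of the distance. This follows from work of Wang, Tits and Freudenthal; see Niemiec (2023, Theorem 2.2). Birkhoff (1944) and Lebedeva and Petrunin (2022, 2026) treat length spaces in which isometries between arbitrary subsets extend, and the latter authors find trees as further examples. The spaces arising here are not locally compact, carry no given length metric, and are only assumed homogeneous for finite sets. Schoenberg (1938, 1942) determined the positive definite transformations for a given geometry. Here the geometry itself is the unknown.

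Section 2 states the results. Section 3 decomposes a class into layers, and Section 4 identifies the layers.

## 2. Mergeable classes and their classification

### 2.1 Definitions and examples

Let $\mathcal P_d$ be the set of $d\times d$ correlation matrices. Matrices may be indexed by any finite set, and $f[P]$ denotes the entrywise application of $f$.

**Definition 1 (Mergeable class).** A class $\mathcal A=\bigcup_{d\ge1}\mathcal A_d$ with $\mathcal A_d\subseteq\mathcal P_d$ is *mergeable* if the following hold.

- **(A1)** Each $\mathcal A_d$ is closed, and $\mathcal A$ is stable under permuting indices and taking principal submatrices.
- **(A2)** If two members indexed by $I$ and $J$ agree on $I\cap J$, then some member indexed by $I\cup J$ extends both.
- **(A3)** For $0\le t\le s\le1$, the class contains every *two-level matrix* with off-diagonal entries $s$ within groups and $t$ between groups, for all numbers and sizes of groups.

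A family of copulas is *mergeable for* a measure of concordance $\kappa$ if its $\kappa$-matrices form a mergeable class. Positive semi-definiteness is automatic for all transformed rank correlations, Kendall's tau and Gini's gamma; see Hofert and Koike (2019) and Koike and Hofert (2020). We do not assume that a copula in the family is determined by its matrix.

**Definition 2 (Layers).** A matrix $D\in[0,\infty]^{d\times d}$ is of *tree*, *Euclidean* or *hyperbolic type* if its indices split into groups such that $D_{ij}=\infty$ between groups and, within each group,
$$D_{ij}=\delta_{ij},\qquad D_{ij}=\delta_{ij}^2\qquad\text{or}\qquad D_{ij}=\log\cosh\delta_{ij},$$
respectively. Here $\delta_{ij}$ are the distances between points, not necessarily distinct, of a weighted tree, a Euclidean space or a real hyperbolic space of any dimension.

A *layer* of one of these types is the class of all $\psi[D]$ with $D$ of that type, where $\psi$ is the Laplace transform of a fixed probability measure on $(0,\infty)$.

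A *spherical layer* is the class of all $F[C]$ with $C$ a correlation matrix, where
$$F(c)=\sum_{n\ge1}a_nc^n,\qquad a_n\ge0,\qquad\sum_{n\ge1}a_n=1,\qquad F\text{ is strictly increasing on }[-1,1].\tag{1}$$

**Definition 3 (Towers).** Let $\Sigma\subseteq[0,1]$ be closed with $0,1\in\Sigma$. Call the components $(a,b)$ of $[0,1]\setminus\Sigma$ *gaps*. Assign a layer $\mathcal L_{a,b}$ to each gap, allowing a spherical layer only if $a=0$. Put
$$T_{a,b}(t)=\frac{\min\{\max\{t,a\},b\}-a}{b-a},$$
except that $T_{0,b}(t)=\min\{t,b\}/b$ for a spherical layer.

The associated *tower* consists of the symmetric matrices $P$ with unit diagonal and entries at most one, non-negative unless there is a spherical layer, such that

- **(T1)** the relation $P_{ij}\ge s$ is transitive for every $s\in\Sigma\setminus\{0\}$;
- **(T2)** $T_{a,b}[P]\in\mathcal L_{a,b}$ for every gap $(a,b)$.

**Example 1 (Known families).**

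1) For $\Sigma=[0,1]$, the tower consists of the proper hierarchical matrices of Hofert and Koike (2019).
2) Gaussian copulas give a single spherical layer. One has $F(c)=(6/\pi)\arcsin(c/2)$ for Spearman's rho and $F(c)=(2/\pi)\arcsin c$ for Kendall's tau and Blomqvist's beta.
3) Hüsler–Reiss copulas and their limits give a single Euclidean layer, with $D$ the variogram.
4) Non-negative correlation matrices of Gaussian latent tree models form a tree layer with $\psi(v)=e^{-v}$; see Shiers et al. (2016).

### 2.2 Main results

**Theorem 1 (Classification of non-negative members).** Every tower is mergeable. Conversely, every mergeable class has the same non-negative members as some tower. The mergeable classes without negative entries are exactly the towers without a spherical layer.

Call $\mathcal A$ *intransitive* if, for every $s\in[0,1)$, some $P\in\mathcal A_3$ satisfies $\min\{P_{12},P_{23}\}>s\ge P_{13}$.

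**Theorem 2 (Characterization of correlation parametrizations).** A class $\mathcal A$ is mergeable and intransitive if and only if there is an $F$ as in (1) such that
$$\mathcal A_d=\{F[C]:C\in\mathcal P_d\}\qquad\text{for all }d.$$

**Corollary 1 (Spearman's rho, Kendall's tau and Blomqvist's beta).**

1) No copula family that is mergeable for Spearman's rho attains all compatible $3\times3$ matrices.
2) Let a copula family be mergeable for Kendall's tau or Blomqvist's beta, and let it attain all compatible $3\times3$ matrices. Then, in every dimension, it attains $P\in[-1,1]^{d\times d}$ if and only if $\sin[\pi P/2]\in\mathcal P_d$.

*Proof.* The compatible $3\times3$ matrices form $\mathcal P_3$ in case 1). In case 2) they form the tetrahedron
$$|P_{12}+P_{23}|-1\le P_{13}\le1-|P_{12}-P_{23}|;$$
see Hofert and Koike (2019). In both cases the class is intransitive, so Theorem 2 applies.

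1) The equicorrelation matrix with entries $-1/2$ is attained, so $F(r)=-1/2$ for some $r\in[-1/2,0)$. By (1), $F(r)\ge r$, with equality only if $a_1=1$. Thus $F$ is the identity, and every correlation matrix is a Spearman's rho matrix. This is false for $d=12$ by Wang et al. (2019).

2) For $\theta,\theta'\in[0,\pi/2]$, fix $P_{12}=F(\cos\theta)$ and $P_{23}=F(\cos\theta')$. Computing the least possible $P_{13}$ in two ways gives
$$F(\cos(\theta+\theta'))=F(\cos\theta)+F(\cos\theta')-1.$$
Hence $1-F(\cos\theta)$ is linear on $[0,\pi]$. Since $F(0)=0$, it equals $2\theta/\pi$. ∎

**Remark 1 (Checking membership).** At most $d-1$ gaps contain an entry of a given $d\times d$ member of a tower, because the partition in (T1) becomes strictly finer across each such gap. Condition (T2) is a four-point condition for trees and an eigenvalue condition for the other types. Every tower is attained for van der Waerden's coefficient by Gaussian copulas.

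We first prove the easy direction of Theorem 1.

**Proposition 1 (Mergeability of towers).** Every tower is mergeable.

*Proof.* We begin with layers. A matrix of tree type is also of Euclidean and of hyperbolic type. To see this, place the edges successively in new orthogonal directions and use Pythagoras' theorem, which in hyperbolic space says that $\log\cosh$ is additive.

For $\lambda>0$, the matrix $\exp[-\lambda D]$ is positive semi-definite in the Euclidean case by Schoenberg (1938). In the hyperbolic case, use the Klein model on the open unit ball,
$$\cosh\delta(u,u')=\frac{1-\langle u,u'\rangle}{\sqrt{(1-\|u\|^2)(1-\|u'\|^2)}},\tag{2}$$
and expand $(1-\langle u,u'\rangle)^{-\lambda}$ in powers. In the spherical case, use the Schur product theorem. Layers thus consist of correlation matrices.

They clearly satisfy (A1). They satisfy (A3) because $\psi^{-1}$ maps a two-level matrix to one of tree type, while $F^{-1}$ maps it to a two-level matrix. For (A2), argue group by group. Trees can be glued along the subtree spanned by their common points. In the other three geometries, a congruence between finite sets extends to an isometry of the ambient space.

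A member $P$ of a tower is positive semi-definite because
$$P=\int_\Sigma\bigl(\mathbb 1_{\{P_{ij}\ge s\}}\bigr)_{i,j}\,\mathrm ds+\sum_{(a,b)}(b-a)\,T_{a,b}[P].$$
Property (A3) and the stability in (A1) are inherited from the layers. Condition (T2) is preserved under limits, and it implies (T1) at right endpoints of gaps. Any other $s\in\Sigma\setminus\{0\}$ is a limit of points of $\Sigma$ from below. A violation of (T1) at $s$ then gives a violation at one of these points for all nearby matrices. So the tower is closed.

By induction, it suffices to prove (A2) when a single entry $P_{xy}$ is missing. Let $w$ be the maximum of $0$ and the numbers $\min\{P_{xi},P_{yi}\}$, $i\in I\cap J$. Put $a=\max(\Sigma\cap[0,w])$. If $(a,b)$ is a gap for some $b$, obtain $P_{xy}\le b$ by merging in that layer, with $P_{xy}\ge a$ unless the layer is spherical. Otherwise $w=a$, and we set $P_{xy}=a$. At the lower thresholds and layers, $x$ and $y$ are copies of one common index. At the higher ones they lie in different groups. Thus (T1) and (T2) hold. ∎

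## 3. Block matrices and cut levels

### 3.1 The space of block averages

For a vector $m$ in a real Hilbert space, call $|m|=\|m\|^2$ its *level*. Write $\mathbf a\equiv\mathbf a'$ if two tuples have the same Gram matrix.

**Definition 4 (Block space).** A subset $M$ of the closed unit ball is a *block space* if the following hold.

- **(S1)** $M$ is weakly sequentially closed, and the Gram matrices of $n$-tuples from $M$ form a closed set for each $n$.
- **(S2)** If $\mathbf a\equiv\mathbf a'$ are finite tuples in $M$ and $m\in M$, then $(\mathbf a,m)\equiv(\mathbf a',m')$ for some $m'\in M$.
- **(S3)** For $0\le t\le s\le1$, there is an infinite sequence in $M$ with levels $s$ and pairwise inner products $t$.

We refer to (S2) as *transport*. By iteration and (S1), it also transports sequences and continuous curves. The following construction is a variant of the Fraïssé limit; see Ben Yaacov (2015).

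**Lemma 1 (Existence).** For every mergeable class $\mathcal A$ there is a block space whose tuples of unit vectors have exactly the members of $\mathcal A$ as Gram matrices.

*Proof.* A *blow-up* of a symmetric matrix $Q$ replaces each index $i$ by a finite group. It has unit diagonal, entries $Q_{ii}$ within group $i$, and entries $Q_{ij}$ between groups $i$ and $j$. Let $\mathcal B$ be the class of those $Q$ whose blow-ups all belong to $\mathcal A$.

The class $\mathcal B$ is closed, and it is stable under deleting, permuting and repeating indices. Its members are limits of block averages of correlation matrices, so they are positive semi-definite. Merging with the $2\times2$ matrix of ones duplicates an index. Hence $\mathcal A$ consists of the members of $\mathcal B$ with unit diagonal.

Also, $\mathcal B$ satisfies (A2). Merge blow-ups of two members with very large groups. The new entries form finitely many rectangular blocks. By the bipartite Ramsey theorem, applied to one block after another, there are subgroups of size $n$ on which every such block is constant up to $1/n$. A limit as $n\to\infty$ is the required member of $\mathcal B$.

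Call an array on an arbitrary index set *admissible* if its finite principal submatrices lie in $\mathcal B$. By Tychonoff's theorem, admissible arrays can be merged. Build an increasing chain of admissible arrays, indexed by the countable ordinals, such that every admissible one-point extension of a countable subarray is realized at the next stage. The union is the Gram array of a set $M$ of vectors, and every admissible one-point extension of a countable tuple in $M$ is realized in $M$. This gives (S2) and the second part of (S1), while (A3) gives (S3).

Finally, let $m_n\in M$ converge weakly to $m$. The Gram array of $(m,m_1,m_2,\dots)$ is admissible. Indeed, represent a group of size $N$ for $m$ by singleton groups for $m_{n_1},\dots,m_{n_N}$, and let these indices tend to infinity successively. So some $m'\in M$ has $|m'|=|m|$ and $\langle m',m_n\rangle=\langle m,m_n\rangle$ for all $n$. Then $\langle m',m\rangle=|m|$, and $m'=m$. ∎

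From now on, $M$ is any block space. Call $p\in M$ an *ancestor* of $m\in M$, written $p\preceq m$, if $\langle p,m\rangle=|p|$. This relation need not be transitive.

**Lemma 2 (Adding noise).** Let $p\in M$, $s\in[|p|,1]$, and let $A\subset M$ be finite. There is an $e\perp A\cup\{p\}$ such that $p+e\in M$ and $|p+e|=s$.

*Proof.* The sequence in (S3) with $t=|p|$ converges weakly to an element of level $t$. By transport, we may assume that this element is $p$. The sequence is then $p+e_n$, with $e_n\perp p$ and $e_n\to0$ weakly. Take the limit of the Gram matrices of $(A,p,p+e_n)$ and apply (S1) and (S2). ∎

Starting from $0\in M$, repeated addition of noise and transport give two facts.

- **(H1)** Every ancestor of $x$ lies on a continuous *chain* $(p_t)_{0\le t\le|x|}$ in $M$ with $p_{|x|}=x$ and $\langle p_t,p_{t'}\rangle=\min\{t,t'\}$. One first inserts a countable dense set of levels and then takes limits.
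- **(H2)** Suppose finitely many elements have levels at least $t\ge0$ and all pairwise inner products equal to $t$. Then they have a common ancestor at every level in $[0,t]$.

Moreover, for finite $A\subset M$, $p\in M$ and $|p|<b\le1$, the set
$$(b-|p|)^{-1/2}\,\{e:\ p+e\in M,\ |p+e|\le b,\ e\perp A\cup\{p\}\}\tag{3}$$
is again a block space. Properties (S1) and (S2) follow by appending $A$ and $p$ to all tuples, and (S3) follows from Lemma 2.

### 3.2 Projections

For finite $A\subset M$, let $[A]$ be the set of $m\in M$ that have minimal level among all elements of $M$ with the same inner products with $A$. This property is preserved by transport, and $A\subseteq[A]$ by the Cauchy–Schwarz inequality. Let $\pi_A$ be the orthogonal projection onto the closed span of $[A]$. These notions are modeled on algebraic closure and canonical bases in stability theory; compare Chevalier and Hrushovski (2021).

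**Lemma 3 (Projections stay in $M$).**

1) If $p,p+e\in M$ and $e\perp A\cup\{p\}$, then $e\perp[A]$.
2) For $m\in M$, one has $\pi_Am\in[A]$ and $\pi_Am\preceq m$.
3) If $B\subset[A]$ is finite, then $[B]\subseteq[A]$.

*Proof.* 1) Let $z\in[A]$. By Lemma 2 and transport, there are pairwise orthogonal $e_n$ and elements $z_n$ with $(A,p,p+e_n,z_n)\equiv(A,p,p+e,z)$. A weak limit of a subsequence of $(z_n)$ lies in $M$ and has the same inner products with $A$ as $z$. Its level is therefore at least $|z|$, so the subsequence converges in norm. Along it, $\langle e,z\rangle=\langle e_n,z_n\rangle\to0$.

2) By weak compactness, some $p\in[A]$ has the same inner products with $A$ as $m$. Adding noise gives $(A,p+e)\equiv(A,m)$. After transport we may assume that $m=p+e$. Then $p=\pi_Am$ by 1).

3) For $m\in[B]$, the element $\pi_Am$ has the same inner products with $B$ as $m$. It cannot have smaller level, so it equals $m$. ∎

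We will often use two special cases of 1): $m\perp A$ implies $m\perp[A]$, and $q\preceq x$ implies $x-q\perp[q]$.

### 3.3 Cuts

A level $s$ is a *cut* if every $x\in M$ with $|x|\ge s$ has exactly one ancestor $x^{(s)}$ at level $s$. Let $\Sigma$ be the set of cuts. It contains $0$ and $1$.

**Proposition 2 (Properties of cuts).**

1) If the elements of some level $u>s$ have unique ancestors at level $s$, then $s\in\Sigma$.
2) The set $\Sigma$ is closed.
3) Let $0<s\in\Sigma$ and $|x|=|y|\ge s$. Then $\langle x^{(s)},y^{(s)}\rangle$ has the same sign as $\langle x,y\rangle$. It equals $\min\{\langle x,y\rangle,s\}$ if $\langle x,y\rangle\ge0$.
4) If $p\preceq x$, $|p|<|x|$ and $p\in[x]$, then $|p|\in\Sigma$.

*Proof.* By the triangle inequality, two ancestors $q,q'$ of $x$ at level $u$ satisfy
$$\langle q,q'\rangle\ge u-2(|x|-u).\tag{4}$$

1) Uniqueness passes to the levels in $[s,u]$ by adding noise. Let $u<|x|\le u+(u-s)/2$, and let $p,p'\preceq x$ have level $s$. By (H1), there are $q,q'$ at level $u$ with $p\preceq q\preceq x$ and $p'\preceq q'\preceq x$. By (4) and (H2), they have a common ancestor at level $s$. It equals both $p$ and $p'$. Iterating reaches all levels.

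2) Let cuts $s_n$ converge to $s<|x|$. Chains through two ancestors of $x$ at level $s$ meet at level $s_n$ for large $n$. By continuity, the two ancestors coincide.

3) If $\langle x,y\rangle\ge0$, noise and transport give ancestors at level $s$ with the stated inner product. Next suppose $\langle x,y\rangle\ne0$. Then $\pi_xy$ is a non-zero ancestor of $y$. It lies on a chain with $y^{(s)}$, so $\langle\pi_xy,y^{(s)}\rangle>0$. Thus $y^{(s)}$ is not orthogonal to $[x]$, and hence not to $x$. Repeating the argument gives $\langle x^{(s)},y^{(s)}\rangle\ne0$. Now follow chains of $x$ and $y$ down to level $s$. By what we have shown, their inner product vanishes either everywhere or nowhere, so its sign is constant.

4) Suppose $s=|p|\notin\Sigma$. Choose $s'\in(s,|x|]$ with $s'\le3s/2$ and $[s,s']\cap\Sigma=\emptyset$. If $s\le|q|\le s'$, then every ancestor of $q$ at level $s$ lies in $[q]$. Otherwise, adding noise to $q$ and transporting would contradict $p\in[x]$.

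*Step 1: If $q\preceq y$ and $s\le|q|\le|y|\le s'$, then $q\in[y]$.*

Suppose not. Call $t\in[s,|q|]$ *good* if all ancestors of $q$ at level $s$ are ancestors of $r$, where $r\preceq q$ has level $t$. By transport, the choice of $r$ is irrelevant. By (H1), the good levels form a closed set.

An ancestor $z$ of $q$ at level $s$ lies in $[q]$. Hence $z\preceq y$, so $z\in[y]$, and so $z\preceq\pi_yq$. Therefore $|\pi_yq|<|q|$ is good.

Let $t$ be the least good level. Since $t\notin\Sigma$, part 1) shows that $q$ has distinct ancestors $r,r'$ at level $t$. By (4), $t'=\langle r,r'\rangle$ lies in $[0,t)$. Every ancestor of $r$ at level $s$ lies in $[r]$, so it is an ancestor of $q$, and hence of $r'$. By transport, any two elements of level $t$ with inner product $t'$ have the same ancestors at level $s$.

Take a common ancestor $r''$ of $r$ and $q$ at level $t'$. Choose $r_n=r''+e_n\in M$ of level $t$, with pairwise orthogonal $e_n\perp r,r''$. Every ancestor of $q$ at level $s$ is an ancestor of $r$, hence of every $r_n$, and hence of their weak limit $r''$. Thus $t'\ge s$ and $t'$ is good, a contradiction.

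*Step 2: Step 1 contradicts the absence of cuts.*

Fix $u\in(s,s')$. By 1) and (4), an element of level slightly above $u$ has distinct ancestors at level $u$ with inner product $w\in[s,u)$. Choose $o$ of level $w$ and $p_i=o+e_i\in M$ of level $u$, for $i=1,2,3$, with $o,e_1,e_2,e_3$ orthogonal. By transport, $p_i$ and $p_j$ are ancestors of an element of level at most $s'$. Let $x_{ij}$ be its projection onto $[p_i,p_j]$. Then $p_i,p_j\preceq x_{ij}$ and $u\le|x_{ij}|\le s'$.

We have $e_2\perp[p_1,p_3]$, and $o\in[p_1]$ by Step 1. Hence
$$\langle x_{13},p_2\rangle=\langle x_{13},o\rangle=\langle p_1,o\rangle=\langle p_1,p_2\rangle.$$
So $x_{13}-p_1\perp p_1,p_2$, and Lemma 3 gives $x_{13}-p_1\perp[p_1,p_2]$. In particular $\langle x_{13},x_{12}\rangle=u$, and the same holds for the other two pairs.

By (H2), the three $x_{ij}$ have a common ancestor $z$ at level $u$. Step 1 gives $z\in[x_{12}]\subseteq[p_1,p_2]$. Therefore $u=\langle z,x_{13}\rangle=\langle z,p_1\rangle$, which means $z=p_1$. Using $x_{23}$ instead gives $z=p_2$, a contradiction. ∎

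## 4. Geometry between two cuts

Call a block space *primitive* if $\Sigma=\{0,1\}$. In Sections 4.1–4.3, $M$ is primitive and $X$ is its set of unit vectors.

### 4.1 An Archimedean generator

We use two classical results.

- A continuous, commutative and associative operation on $[0,1]$ with identity $1$, strictly increasing in each argument on $(0,1]^2$, has the form $\psi(\psi^{-1}(t)+\psi^{-1}(t'))$ for a decreasing homeomorphism $\psi:[0,\infty]\to[0,1]$. This is Aczél's theorem; see Klement et al. (2000, Chapter 5).
- If $\psi$ is bounded and continuous on $[0,\infty)$ and the kernel $\psi(v+w)$ is positive semi-definite, then $\psi$ is the Laplace transform of a finite measure on $[0,\infty)$; see Berg et al. (1984, Section 4.4).

**Proposition 3 (Generator of a primitive space).** There are a Laplace transform $\psi$ of a probability measure on $(0,\infty)$ and a bijection $(x,v)\mapsto x_v$ from $X\times[0,\infty)$ onto $M\setminus\{0\}$, continuous in $v$, with the following properties.

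The element $x_v$ is the only member of $[x]$ whose inner product with $x$ is $\psi(v)$. The sign of $\langle x_v,y_w\rangle$ is that of $\langle x,y\rangle$. With $D(x,y)=\psi^{-1}(\max\{\langle x,y\rangle,0\})$,
$$\langle x_v,y_w\rangle=\psi\bigl(v+w+D(x,y)\bigr)\qquad\text{if }\langle x,y\rangle\ge0.\tag{5}$$

*Proof.* Let $x\in X$ and $0\ne m\in[x]$. Minimality gives $\langle m,x\rangle\ne0$. Hence $\pi_mx$ is a non-zero ancestor of $x$ lying in $[m]\subseteq[x]$. By Proposition 2, part 4), it equals $x$. Thus $[m]=[x]$.

Consequently, non-zero members of $[x]$ are never orthogonal. If two of them have the same level and an inner product $t>0$, then they coincide. Otherwise an ancestor of one at level $t$ would contradict the minimality of the other.

Take a chain $(p_t)$ of $x$ and put $x^t=\pi_xp_t$. This curve is continuous, and $\langle x^t,x\rangle=t$. For $0\ne m\in[x]$, the function $\langle m,x^t\rangle$ has no zero on $(0,1]$, so it has the sign of $\langle m,x\rangle$. It follows that $x^t$ is the only member of $[x]$ with inner product $t$ with $x$.

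Define $t\circ t'=\langle x^t,x^{t'}\rangle$. By transport, this does not depend on $x$. The operation is continuous and commutative, has identity $1$, and is positive on $(0,1]^2$. If $a\circ t=a\circ t'>0$, then $x^t,x^{t'}\in[x^a]$ have the same level, so $t=t'$. Hence the operation is strictly increasing.

If $y\in X$ and $\langle x,y\rangle=t\ge0$, then $\pi_xy=x^t$. So $\langle x^a,y\rangle=a\circ t$, which gives $\pi_yx^a=y^{a\circ t}$ and
$$\langle x^a,y^b\rangle=(a\circ t)\circ b.$$
Exchanging $x$ and $y$ proves associativity. Aczél's theorem yields $\psi$, and $x_v=x^{\psi(v)}$ satisfies (5). Since $\psi(v+w)=\langle x_v,x_w\rangle$, $\psi(0)=1$ and $\psi(\infty)=0$, the function $\psi$ is a Laplace transform as claimed.

The levels $|x_v|=\psi(2v)$ cover $(0,1]$, so the map is onto by transport. If $x_v=y_v$, then $y\in[x]$ and $\langle y,x_v\rangle>0$. Hence $\langle y,x\rangle>0$ and $y=x$. Finally, $x_v\perp y_w$ if and only if $x\perp y$, because $[x_v]=[x]$ and $[y_w]=[y]$. Continuity gives the statement on signs. ∎

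### 4.2 Trees and the law of cosines

Fix a base point $o\in X$. For points at finite $D$ from $o$, write
$$\nu(y)=D(o,y),\qquad g(y,y')=\tfrac12\bigl(\nu(y)+\nu(y')-D(y,y')\bigr).$$
For $V>0$, let $M^V$ be the block space (3) with $A=\{o\}$, $p=o_V$ and $b=1$. By Proposition 3, its elements are
$$\hat y=\frac{y_{V-\nu(y)}-o_V}{\sqrt{1-\psi(2V)}},\qquad y\in X,\quad\nu(y)\le V.$$
The sign of $\langle\hat y,\hat y'\rangle$ is that of $g(y,y')$. When $g(y,y')\ge0$,
$$\langle\hat y,\hat y'\rangle=\Theta(g(y,y')),\qquad\text{where}\quad\Theta(v)=\frac{\psi(2V-2v)-\psi(2V)}{1-\psi(2V)}.\tag{6}$$

Call $z$ an *$(a,b)$-corner* of $(x,y)$ if $D(x,z)=a$, $D(z,y)=b$ and $D(x,y)=a+b<\infty$. By (6), $\hat z\preceq\hat y$ if and only if $z$ is a corner of $(o,y)$.

Suppose $(a,b)$-corners are unique for one pair $a,b>0$. Proposition 2, part 1), applied in $M^V$ for large $V$, shows that $(a,b')$-corners are unique for all $b'$. By symmetry, all corners are then unique. There are thus only two cases.

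**Lemma 4 (The tree case).** If all corners are unique, then $\langle x,y\rangle>0$ is an equivalence relation on $X$. The matrices $D$ of finite tuples in any one class are exactly the tree distance matrices.

*Proof.* Let $D(x,z)=a$ and $D(z,y)=b$ be finite. If $D(x,y)=a+b+2h$ with $0<h<\infty$, then adding noise to $z_h$ produces infinitely many $(a+h,b+h)$-corners. So $D(x,y)\le a+b$ whenever $\langle x,y\rangle>0$.

A chain in $M^V$ with base point $z$ gives a path $y(\tau)$, $0\le\tau\le b$, from $z$ to $y$ with $D(y(\tau),y(\tau'))=|\tau-\tau'|$. The continuous function $\langle x,y(\tau)\rangle$ starts positive and is at least $\psi(a+b)$ whenever it is positive. It therefore stays positive. This proves transitivity and the triangle inequality.

Now let $x,y,z$ lie in the class of $o$, and put $u=\min\{g(x,y),g(y,z)\}\ge0$. By (H2), both $\hat x,\hat y$ and $\hat y,\hat z$ have a common ancestor at level $\Theta(u)$. By uniqueness it is the same one. The triangle inequality through this corner gives $g(x,z)\ge u$. This is the four-point condition, which characterizes tree distance matrices; see Buneman (1974).

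Conversely, adding noise to $x_v$ attaches a new vertex to $x$ by an edge of length $v$. So every weighted tree occurs. ∎

**Lemma 5 (Law of cosines).** Suppose $(a,b)$-corners are unique for no $a,b>0$. After multiplying $D$ by a constant and rescaling $\psi$ accordingly, there is a $\sigma\in\{-1,0,1\}$ with the following property. Put $R(v)=|e^{2\sigma v}-1|$ if $\sigma\ne0$, and $R(v)=v$ if $\sigma=0$.

For each base point, the points with $0<\nu<\infty$ are partitioned into *rays*, each containing one point for every value of $\nu$. If $g>0$ for one pair of points on two rays, then for all such pairs $g>0$ and
$$R(g(y,y'))=k\sqrt{R(\nu(y))R(\nu(y'))}.\tag{7}$$
Here $k\in(0,1]$ depends only on the rays, and $k=1$ exactly when they coincide.

*Proof.* The space $M^V$ is primitive, so Proposition 3 applies to it and gives a generator $\psi_V$. By (5) and (6), the assertions on rays hold within $\{\nu\le V\}$ for
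$$R=e^\lambda,\qquad\lambda=-\psi_V^{-1}\circ\Theta.$$
Both generators are Laplace transforms. Hence $\lambda$ is analytic on $(0,V)$, with $\lambda'>0$ and $\lambda(0+)=-\infty$. To identify it, we drop the altitude in a right triangle, as in the proof of Pythagoras' theorem by similar triangles.

Let $a,b>0$ and $D(o,y)=a+b\le V$. Let $h=h(a,b)$ be the largest number for which some $z\in X$ has $D(o,z)=a-h$ and $D(y,z)=b-h$. By transport, $h$ depends only on $a$ and $b$, and it is symmetric. The competing points are those with $g(z,y)=a$. By (7), the least value of $\nu(z)$ is attained on the ray of $y$. Thus $0<h<\min\{a,b\}$ and
$$\lambda(a-h)+\lambda(a+b)=2\lambda(a),\qquad\lambda(b-h)+\lambda(a+b)=2\lambda(b).\tag{8}$$

Expanding the first equation as $b\downarrow0$ gives
$$b-h(a,b)=\eta(a)b^2+O(b^3),\qquad\eta=-\lambda''/\lambda'\ge0.$$
The function $\eta$ is not constant, since otherwise $\lambda$ would be bounded near zero. Choose an open interval $J$ on which $\eta$ is positive and strictly monotone, and fix $a_0\in J$. For $a\in J$, the second equation in (8) gives
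$$\lambda(b-h(a,b))-\lambda(b-h(a_0,b))\longrightarrow\lambda(a_0)-\lambda(a).$$
The ratio of the two arguments tends to $r=\eta(a)/\eta(a_0)$. As $\lambda$ is monotone, squeezing between neighboring values of $a$ shows that
$$\Lambda(r):=\lim_{\varepsilon\downarrow0}\bigl(\lambda(r\varepsilon)-\lambda(\varepsilon)\bigr)=\lambda(a_0)-\lambda(a).$$

Near $r=1$, the function $\Lambda$ is continuous, non-decreasing and non-constant, and it satisfies $\Lambda(rr')=\Lambda(r)+\Lambda(r')$. Hence $\Lambda(r)=\alpha\log r$ for some $\alpha>0$. Replacing $\lambda$ by $\lambda/\alpha$ preserves both $\eta$ and the form of (7). We then have $\eta=Ke^{-\lambda}$ on $J$ for some $K>0$, and integration gives
$$R'=K+2\sigma R$$
for some real $\sigma$. By analyticity this holds on $(0,V)$. Since $R(0)=0$, the function $R$ is a multiple of $|e^{2\sigma v}-1|$, or of $v$ if $\sigma=0$.

The function $h$ determines $\eta$, and $\eta$ determines $\sigma$. So $\sigma$ depends neither on $V$ nor on $o$. The rays, being characterized by $k=1$, are consistent as $V$ grows. Rescaling $D$ makes $\sigma\in\{-1,0,1\}$. ∎

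### 4.3 The four geometries

**Proposition 4 (Classification of primitive spaces).** One of the following holds.

1) The relation $\langle x,y\rangle>0$ is transitive on $X$, and the non-negative Gram matrices of tuples in $X$ form a tree, Euclidean or hyperbolic layer.
2) The Gram matrices of tuples in $X$ form a spherical layer.

*Proof.* Steps 1–3 treat the case of Lemma 5. Step 4 completes the non-spherical cases, including that of Lemma 4.

*Step 1: Lines.* For pairs with positive inner product, define $\delta$ and $c$ by the table below. Call a function $u$ *$\sigma$-affine* if it solves the equation in the last column.

| $\sigma$ | $D$ | $c$ | equation |
|---|---|---|---|
| $1$ | $-\log\cos\delta$ | $\cos\delta$ | $u''=-u$ |
| $0$ | $\delta^2$ | $\delta^2$ | $u''=2$ |
| $-1$ | $\log\cosh\delta$ | $\cosh\delta$ | $u''=u$ |

If $\delta(o,y)=\tau$ and $\delta(o,y')=\tau'$, then (7) says that $c(y,y')$ equals, respectively,
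$$\cos\tau\cos\tau'+k\sin\tau\sin\tau',\qquad\tau^2+\tau'^2-2k\tau\tau',\qquad\cosh\tau\cosh\tau'-k\sinh\tau\sinh\tau'.$$
Thus rays are $\delta$-isometric paths. Conversely, every $\delta$-isometric path on a compact interval is an initial piece of a ray from either endpoint. This gives the following rule.

**(L)** Let $\gamma$ be an isometric path from $x$ to $y\ne x$, and let $w\in X$ have positive inner products with $x$ and $y$. Then $\langle\gamma(\tau),w\rangle>0$ throughout, and $c(\gamma(\tau),w)$ is $\sigma$-affine.

Indeed, $g(y,w)$ at base point $x$ and $g(x,w)$ at base point $y$ add up to $D(x,y)>0$. One of them is positive, and (7) applies there.

A *line* is a map $\gamma:\mathbb R\to X$ that is isometric on all intervals of length one. Any two points with positive inner product lie on a line. Start with a piece of a ray of length at least one, and repeatedly prolong the last unit piece at either end along its ray by $1/2$. This is possible also for $\sigma=1$, because $3/2<\pi/2$. By (L), $c(\gamma(\tau),w)$ is $\sigma$-affine on every maximal interval on which $\langle\gamma(\tau),w\rangle>0$.

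*Step 2: The cases $\sigma=0$ and $\sigma=-1$.* At a finite endpoint of such an interval, $c$ would tend to infinity, which is impossible. So positivity of the inner product is transitive.

On the class $Y$ of $o$, define
$$B(y,y')=g(y,y')\quad(\sigma=0),\qquad B(y,y')=1-\frac{c(y,y')}{c(o,y)c(o,y')}\quad(\sigma=-1).$$
Let $U$ be the linear span of the functions $u_y=B(y,\cdot)$, with the symmetric bilinear form given by $(u_y,u_{y'})=B(y,y')$. We have $u_o=0$, and $(u_y,u_y)>0$ for $y\ne o$.

If $\sigma=0$, then $u_{\gamma(\tau)}$ is an affine function of $\tau$ in the usual sense. The set $\{u_y:y\in Y\}$ is thus an affine space containing zero, so it equals $U$. Hence $U$ is an inner product space and $D(y,y')=\|u_y-u_{y'}\|^2$.

If $\sigma=-1$ and $\tau_0<\tau<\tau_1$, then $c(\gamma(\tau),\cdot)$ is a positive linear combination of $c(\gamma(\tau_0),\cdot)$ and $c(\gamma(\tau_1),\cdot)$. Dividing by its value at $o$ shows that $u_{\gamma(\tau)}$ runs through a straight segment. So $\{u_y:y\in Y\}$ is convex. On a line with $\gamma(0)=o$, one has $u_{\gamma(\tau)}=(\tanh\tau)u$ with $(u,u)=1$. It follows that $U$ is an inner product space whose open unit ball is $\{u_y:y\in Y\}$, and that $c$ is given by (2).

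In both cases, adding orthogonal noise to $o_1$ gives infinitely many orthogonal non-zero $u_y$. So $U$ is infinite-dimensional, and the finite tuples in $Y$ realize exactly the finite Euclidean or hyperbolic configurations.

*Step 3: The case $\sigma=1$.* Put $F(c)=\psi(-\log c)$ for $0<c\le1$. A maximal interval of positivity has the form $|\tau-\tau_0|<\pi/2$. On it,
$$\langle\gamma(\tau)_v,w\rangle=F\bigl(e^{-v}A\cos(\tau-\tau_0)\bigr)\tag{9}$$
for some $0<A\le1$ and all $v\ge0$.

For $v>0$, the curve $\tau\mapsto\gamma(\tau)_v$ has Gram kernel $\psi(2v-\log\cos(\tau-\tau'))$ near the diagonal. This kernel is analytic. So the curve is smooth and its $n$th derivative has norm at most $C^{n+1}n!$, which makes it analytic. The left-hand side of (9) is therefore analytic on $\mathbb R$.

Taking $w=\gamma(0)$ and $\tau$ near $\pi/2$ shows that $F$ is a convergent power series $\sum a_nc^n$ near zero. By uniqueness of Laplace transforms, the measure of $\psi$ is concentrated on the positive integers, with masses $a_n$. Thus $a_n\ge0$, $\sum a_n=1$, and the series extends $F$ to $[-1,1]$. Continue (9) analytically and let $v\downarrow0$. We obtain
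$$\langle\gamma(\tau),w\rangle=F(u(\tau))\quad\text{for all }\tau\in\mathbb R,\qquad u(\tau)=A\cos(\tau-\tau_0),\tag{10}$$
whenever the left-hand side is positive somewhere. In particular, $\langle\gamma(\tau),\gamma(\tau')\rangle=F(\cos(\tau-\tau'))$.

We claim that $F\le0$ on $[-1,0]$. Otherwise $F(\cos\theta)>0$ for some $\theta\in(\pi/2,\pi)$. Rule (L) on $[0,\theta/2]$ with $w=\gamma(\theta)$ then contradicts $\langle\gamma(\theta-\pi/2),w\rangle=0$.

Next, $F$ is injective. Suppose $F(\cos\theta)=F(\cos\theta')$ with $0\le\theta'<\theta\le\pi$. Transporting the midpoint of an arc of length $\theta'$ gives a $w$ for which $u(0)=u(\theta)=\cos(\theta'/2)$ in (10). This contradicts
$$u(0)+u(\theta)=2\cos(\theta/2)\,u(\theta/2)\le2\cos(\theta/2).$$
Hence $F$ satisfies (1).

Call $y\in X$ an *antipode* of $x$ if $\langle x,y\rangle=F(-1)$. Let $y,y'$ be two antipodes, and choose $z\in X$ orthogonal to $x,y,y'$. By transport, there are lines $\gamma$ and $\gamma'$ passing through $(x,z,y)$ and $(x,z,y')$ at the times $(0,\pi/2,\pi)$. For $0<\theta<\pi$, apply (10) with $w=\gamma'(\theta)$. Then $u(0)=\cos\theta$ and $u(\pi/2)=\sin\theta$, so $u(\theta)=1$ and $\gamma(\theta)=\gamma'(\theta)$. Letting $\theta\to\pi$ shows that the antipode $\bar x$ is unique.

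No inner product in $X$ is below $F(-1)$. Otherwise $\langle x,y_v\rangle=F(-1)$ for some $v>0$, and adding noise to $y_v$ would give several antipodes. So $c(x,y)=F^{-1}(\langle x,y\rangle)$ is defined on all of $X\times X$. Every pair lies on a line by transport, and $c(\bar x,\cdot)=-c(x,\cdot)$.

For any line $\gamma$ and any $w$, either $c(\gamma(\tau),w)$ vanishes identically, or (10) applies to $w$ or to $\bar w$. Therefore
$$c(\gamma(\tau),\cdot)=\cos\tau\;c(\gamma(0),\cdot)+\sin\tau\;c(\gamma(\pi/2),\cdot).$$
The multiples of the functions $c(x,\cdot)$ thus form a linear space. On it, $c$ induces an inner product with unit sphere $X$. The space is infinite-dimensional by (S3). This proves 2).

*Step 4: Different classes.* In the tree, Euclidean and hyperbolic cases, it remains to realize several groups at $D=\infty$ by orthogonal vectors. By (S3), it suffices to show that orthogonal points $o,o'\in X$ have orthogonal classes.

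Let $y$ be in the class of $o$ and suppose $\langle y,o'\rangle\ne0$. Then $\pi_{o'}y=z_v$ for some $z\in X\cap[o']$, and $\langle z,y\rangle>0$. Transitivity gives $\langle z,o\rangle>0$, contradicting $o\perp[o']$. So $o'$ is orthogonal to the class of $o$. The same argument, applied to the pair $o',y$, completes the proof. ∎

### 4.4 Proofs of the main results

*Proof of Theorem 1.* The first assertion is Proposition 1. Let $\mathcal A$ be mergeable, let $M$ be its block space from Lemma 1, and let $\Sigma$ be the set of cuts.

For a gap $(a,b)$ and $p\in M$ of level $a$, let $M_p$ be the block space (3) with $A=\emptyset$. By transport, its Gram matrices do not depend on $p$. If $p\preceq x$, then every chain of $x$ passes through $p$, because $a$ is a cut. So ancestors at levels in $(a,b)$ are the same in $M$ as in $M_p$, up to translation and scaling. By Proposition 2, part 1), $M_p$ is primitive.

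Let $\mathcal L_{a,b}$ be its layer from Proposition 4. If $a>0$, then two elements of level $b$ with ancestor $p$ have inner product at least $a$, by Proposition 2, part 3). In that case the layer is not spherical. These data therefore define a tower.

Let $P\in\mathcal A$ be non-negative, and write it as the Gram matrix of unit vectors $x_i\in M$. For $s\in\Sigma$, the $x_i^{(s)}$ have Gram matrix $\min\{P,s\}$, taken entrywise. Thus $P_{ij}\ge s$ if and only if $x_i^{(s)}=x_j^{(s)}$, which gives (T1). On the indices with $x_i^{(a)}=p$, the matrix $T_{a,b}[P]$ is a non-negative Gram matrix of unit vectors in $M_p$. Its entries between different such index sets are zero. This gives (T2).

Conversely, let $P$ be a non-negative member of the tower. Choose cuts $0=s_0<\dots<s_N=1$ such that each $(s_k,s_{k+1})$ is a gap or contains no entry of $P$. We construct a tuple in $M$ with Gram matrix $\min\{P,s_k\}$ by induction on $k$, starting from zero vectors.

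For each vector $p$ at stage $k$, consider the indices at which it occurs. Choose elements with ancestor $p$ that realize $\min\{P,s_{k+1}\}$ on these indices. This is possible by (T2) if $(s_k,s_{k+1})$ is a gap, and by (T1) and Lemma 2 otherwise. By Proposition 2, part 3), the inner products between indices with different $p$ remain unchanged. At $k=N$ we obtain $P\in\mathcal A$.

Finally, a spherical layer produces negative inner products in $M$, and adding noise turns them into negative entries in $\mathcal A$. If $\mathcal A$ has no negative entries, it therefore equals a tower without a spherical layer. ∎

*Proof of Theorem 2.* A spherical layer is mergeable by Proposition 1, and it is clearly intransitive.

Conversely, let $\mathcal A$ be mergeable and intransitive. Suppose $s\in(0,1)$ is a cut, and let $P\in\mathcal A_3$ satisfy $P_{12},P_{23}>s$. By Proposition 2, part 3), $P_{13}\ge s$, so $P$ belongs to the tower constructed above. Either $s$ is the left endpoint of a gap with a non-spherical layer, or it is a limit of cuts from above. Then (T2) or (T1), respectively, gives $P_{13}>s$. This contradicts intransitivity.

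Hence $M$ is primitive. Intransitivity at $s=0$ excludes case 1) of Proposition 4, and case 2) is the claim. ∎

## 5. Conclusion and discussion

Under (A1)–(A3), the non-negative part of a class of concordance matrices is a hierarchy of tree, Euclidean and hyperbolic layers, with at most one spherical layer at the bottom. This decomposition parallels the ordinal sum theorem of Mostert and Shields (1957) for semigroups on an interval. The two attainability constructions of Hofert and Koike (2019) mentioned in the introduction are its extreme cases. Every level is a cut for nested Archimedean copulas, while no level in $(0,1)$ is a cut for Gaussian copulas. Corollary 1 shows that the usual test of Kendall's tau matrices through $\sin[\pi P/2]$ follows from mergeability and full range in dimension three, without any assumption of ellipticity.

Three questions remain open.

- Outside the intransitive case, we have not classified the members with negative entries. They are not determined by the non-negative ones. For example, allowing sign changes of the variables in a tower without a spherical layer gives another mergeable class with the same non-negative members.
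- Condition (A3) cannot simply be dropped, since the correlation matrices of rank at most a fixed $k$ satisfy (A1) and (A2). A classification without (A3) would have to include such finite-dimensional examples.
- Every tower is attainable for van der Waerden's coefficient. We have not determined which towers are attainable for other measures of concordance.
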